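# Calibrating On-Demand Orthogonalization: The Best Scalar Monitor for Sharded Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon-LoGo lets $K$ devices exchange a few scalars and then decide whether a sharded matrix needs full orthogonalization. Its error bound assumes that these scalars are calibrated to the gap between the blockwise and full updates. We ask how well any scalar monitor can be calibrated, and answer up to absolute constants. Let $\kappa$ bound the ratio of singular values over all shards, and measure the gap by the squared distance between normalized updates. For matrices of full column rank, the best ratio achievable with dimension-independent communication is $\Theta(K\log\kappa)$. For an even number of shards of full row rank, it is $\Theta(\kappa^2)$. Both are attained by probes that use two scalar all-reduces each. The logarithmic upper bound rests on a new perturbation inequality for polar factors that allows nearly dependent shards. The lower bounds rest on a general principle: after a random lift, bounded communication observes only pairwise overlaps between the shards' singular subspaces. Even with two shards, improving on the logarithmic order requires $\Omega(\sqrt{n/\log\kappa})$ bits for $n$ columns.

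## 1 Introduction

Muon replaces a momentum matrix by its polar factor (Jordan et al., 2024). Under tensor parallelism, each rank holds one shard of that matrix. The ranks can compute the full polar factor together, or each can orthogonalize its own shard without communicating.

Shen and Li (2026) make this choice on demand. Their method, Muon-LoGo, monitors the variation of spectral norms across shards. Their reference-error lemma assumes that a function of this score bounds the gap between the two updates. They note that the assumption is not derived, and they compare four signals empirically.

This raises a question that does not depend on any one signal. **How accurately can the ranks judge the gap if they exchange only a bounded number of bits?**

The paper makes three contributions.

- We bound the gap from both sides by quantities that scalar probes estimate without bias. The resulting switching rule has a Frobenius-norm guarantee with no calibration assumption.
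- We show that these monitors are optimal, up to absolute constants, among all interactive randomized protocols with dimension-independent communication. The optimal ratio is $\Theta(K\log\kappa)$ for tall matrices and $\Theta(\kappa^2)$ for wide shards.
- We show that the factor $\log\kappa$ persists until communication grows polynomially with the dimension.

## 2 Related Work

**Blockwise Muon.** MuonBP alternates blockwise and full updates on a fixed schedule (Khaled et al., 2025). Zhang et al. (2026) compare grouped and full updates through a smoothness bound. Liu et al. (2026, Appendix A) show that, in the case we call tall, the two updates coincide exactly when the shards are mutually orthogonal. Theorem 1 makes that criterion quantitative.

**Polar perturbation theory.** Li (1997) bounds the change of a polar factor under a multiplicative perturbation, independently of the unperturbed singular values. That bound requires control of the inverse of the perturbation, so it degenerates for nearly dependent shards. Our bound removes the inverse at a logarithmic cost, and we show that this cost is necessary.

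**Communication complexity.** Our probes adapt standard inner-product sketches (Alon et al., 1999). The proof of Theorem 2 borrows smoothing and truncation from invariance principles (Mossel et al., 2010). It also uses the approximate orthogonality of invariant tensors; Harrow (2023) treats the unitary case. Theorem 4 is a reduction from the ABCD problem, whose hardness is due to Arunachalam et al. (2023).

## 3 Background and Motivation

Let $K\ge2$, and let rank $k$ hold the shard $M_k$ of $M=[M_1,\dots,M_K]\in\mathbb R^{m\times n}$. The blockwise and full directions are
$$
B=[B_1,\dots,B_K],\quad B_k=\operatorname{Polar}(M_k),\qquad F=\operatorname{Polar}(M).
$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. After a common rescaling, all singular values of all shards lie in $[1/\kappa,1]$. This is a local condition, and $M$ itself may be arbitrarily ill conditioned.

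The **discrepancy** is
$$
\Delta=\left\|\frac{B}{\|B\|_{\mathrm F}}-\frac{F}{\|F\|_{\mathrm F}}\right\|_{\mathrm F}^2 .
$$
We consider two classes of inputs.

- **Tall.** The matrix $M$ has full column rank, and may be square. Then $\Delta=\|B-F\|_{\mathrm F}^2/n$.
- **Wide.** Every shard has full row rank. Then $\Delta=\|B/\sqrt K-F\|_{\mathrm F}^2/m$.

**Scalar monitors.** In a $b$-bit protocol, the ranks interactively write at most $b$ bits on a shared board. Public randomness and measurable local computation are free.

A ratio $C>1$ is *achievable* on a class if the following holds for every $\varepsilon>0$. There is a finite $b$, independent of the dimensions, such that $b$-bit protocols distinguish $\Delta\le\varepsilon$ from $\Delta\ge C\varepsilon$ with probability at least $2/3$. The infima of the achievable ratios are denoted by $\Gamma_{\rm tall}(K,\kappa)$ and $\Gamma_{\rm wide}(K,\kappa)$.

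**Choice of norm.** Shen and Li state their assumption for $\omega=\|B-F\|$. No scalar monitor can be calibrated to that quantity, and shard spectra alone determine neither $\omega$ nor $\Delta$.

**Proposition 1 (Two obstructions).** Fix $\eta\in(0,0.4)$ and consider tall inputs with $\kappa=1$.

1. There are two inputs with identical shard singular values such that one has $B=F$, while the other has $\omega\ge\sqrt K-1-\eta$ and $\Delta\ge2-2/\sqrt K-\eta$.
2. Distinguishing $\omega=0$ from $\omega\ge\sqrt K-1-\eta$ requires $\Omega(n/K^2)$ bits.

## 4 Method

### 4.1 Signals

For tall inputs, the signal is the overlap of the shards' column spaces:
$$
Z=\frac1n\sum_{k\ne l}\|B_k^\top B_l\|_{\mathrm F}^2=\frac1n\|B^\top B-I\|_{\mathrm F}^2 .
$$
For wide inputs, put $H_k=(M_kM_k^\top)^{1/2}=M_kB_k^\top$ and $\bar H=\frac1K\sum_kH_k$. The signal is
$$
V=\frac1{mK}\sum_k\|H_k-\bar H\|_{\mathrm F}^2 .
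$$

### 4.2 Update selection

**Algorithm 1** (threshold $\tau$, number of probes $s$).

1. Each rank computes $B_k$.
2. For each probe, the ranks draw independent $g,h\sim\mathcal N(0,I_m)$ from shared randomness.
3. Rank $k$ computes $x_k=g^\top B_kB_k^\top h$ in the tall case, or $x_k=g^\top H_kh$ in the wide case.
4. The ranks all-reduce $\sum_kx_k$ and $\sum_kx_k^2$, and form
$$
Y_{\rm tall}=\frac{(\sum_kx_k)^2-\sum_kx_k^2}{n}
\quad\text{or}\quad
Y_{\rm wide}=\frac{\sum_kx_k^2-\frac1K(\sum_kx_k)^2}{mK}.
$$
5. If the average of $Y$ over the probes is at least $\tau$, they apply the full update. Otherwise they apply the blockwise update.

Each probe takes two local matrix-vector products.

## 5 Theoretical Analysis

Auxiliary lemmas appear in Appendix A, and all proofs appear in Appendix B.

### 5.1 Geometric control

**Theorem 1 (Two-sided bounds).** Let $A$ have full column rank, and let $D$ be symmetric with spectrum in $[1/\kappa,1]$. Put $L=\lfloor\log_2\kappa\rfloor$. Then
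$$
\frac{\|A^\top A-I\|_{\mathrm F}^2}{(1+\|A\|)^2}\le\|A-\operatorname{Polar}(AD)\|_{\mathrm F}^2\le4(L+1)\,\|A^\top A-I\|_{\mathrm F}^2. \tag{1}
$$
Moreover,
$$
\frac{Z}{3K}\le\Delta\le4(L+1)Z\quad\text{(tall)},\qquad V\le\Delta\le2\kappa^2V\quad\text{(wide)}. \tag{2}
$$

**Corollary 1 (Calibrated switching).** The probes satisfy
$$
\mathbb EY_{\rm tall}=Z,\quad \mathbb EY_{\rm tall}^2\le18(1+Z)^2,\qquad \mathbb EY_{\rm wide}=V,\quad \mathbb EY_{\rm wide}^2\le9V^2 .
$$
For a tall input, take $0<\tau\le1/2$ and $s\ge113/(\delta\tau^2)$. With probability at least $1-\delta$, Algorithm 1 takes a blockwise step only if $\Delta\le8(L+1)\tau$, and takes a full step only if $\Delta\ge\tau/(6K)$.

The upper bound also covers the regularized map $M\mapsto M(M^\top M+\mu^2I)^{-1/2}$, for any shape and rank. This map is the top block of the polar factor of $\binom{M}{\mu I}$. Suppose $\|M_k\|\le1$, and apply (2) to that stacked matrix. The regularized directions then satisfy
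$$
\tfrac1n\|B-F\|_{\mathrm F}^2\le\bigl(4+2\log_2(1+\mu^{-2})\bigr)\,\tfrac1n\sum_{k\ne l}\|B_k^\top B_l\|_{\mathrm F}^2 .
$$

### 5.2 What bounded communication observes

A *template* is a matrix $U$ whose $n_0$ columns are partitioned into *cells*. Cell $\alpha$ has $n_\alpha\ge1$ columns $U_\alpha$ and is owned by one rank. Columns with the same owner are orthonormal. A cell models one singular subspace of one shard.

Two templates $U^0,U^1$ are *matched* if they have the same cell sizes and owners, and
$$
\|(U^0_\alpha)^\top U^0_\beta\|_{\mathrm F}=\|(U^1_\alpha)^\top U^1_\beta\|_{\mathrm F}\qquad\text{for all cells }\alpha,\beta .
$$

**Theorem 2 (Only pairwise overlaps are observable).** Let $U^0,U^1$ be matched, and let $\eta>0$. There are an integer $\lambda$ and, for every $N$, random templates $W^0,W^1\in\mathbb R^{\lambda N\times n_0N}$ with cell sizes $n_\alpha N$ and almost surely full column rank, such that the following hold as $N\to\infty$.

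1. For $i\in\{0,1\}$, with probability $1-o(1)$ there is an orthogonal $R$, block diagonal along cells, with
$$
\|R(W^i)^\top W^iR^\top-(U^i)^\top U^i\otimes I_N\|\le\eta .
$$
2. For each fixed $b$, the acceptance probabilities on $W^0$ and $W^1$ differ by $o(1)$, uniformly over $b$-bit protocols in which each rank sees its own columns.

### 5.3 Optimal calibration

**Theorem 3 (Main result).** For all $K\ge2$ and $\kappa\ge2$,
$$
\frac{K\lfloor\log_2\kappa\rfloor}{700}\le\Gamma_{\rm tall}(K,\kappa)\le24K\lfloor\log_2\kappa\rfloor .
$$
For all even $K$ and $\kappa\ge32$,
$$
\frac{\kappa^2}{34}\le\Gamma_{\rm wide}(K,\kappa)\le2\kappa^2 .
$$
Algorithm 1, run in finite precision, gives both upper bounds.

The two factors in the tall case have different causes. Overlap is cheap when all shards share one direction, since order $K^2$ overlapping pairs then disturb only $K$ columns. Overlap is expensive when one column displaces a singular vector at every dyadic scale of another shard. We call the latter configuration a *cascade*. The proof builds matched templates from these two extremes.

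**Theorem 4 (Cost of removing the logarithm).** Let $K=2$ and $\kappa=3\cdot2^L$ for an integer $L>68$. Let $n=2N(L+4)$ and $m=2N(L+5)$, where $N\ge2$ is a power of two. On tall inputs, distinguishing $\Delta\le2/L$ from $\Delta\ge1/34$ requires $\Omega(\sqrt{n/L})$ bits.

## 6 Conclusion

A scalar trigger for sharded Muon can be calibrated in the normalized Frobenius norm, provided that it uses the shards' singular vectors. Two all-reduces per probe give the best possible order. The direction of sharding matters greatly: the dependence on $\kappa$ is logarithmic for tall matrices and quadratic for wide shards.

## 7 Limitations

The results are worst-case statements about one update direction. They do not establish a convergence rate or a gain in validation loss, and we report no experiments. Spectral signals may still be informative on real training trajectories. We treat exact and regularized polar factors, but not particular Newton–Schulz polynomials. The optimal ratio for a wide matrix with tall shards is not determined. Theorem 2 uses a large ambient dimension and gives no useful rate in $b$. The constants, including the number of probes, are not optimized.

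## A Auxiliary Theoretical Results

In both lemmas, $U$ has $n$ linearly independent unit columns, $D$ is positive diagonal, $G=U^\top U$, $M=UD$ and $F=\operatorname{Polar}(M)$. When $U$ is a template, the blockwise direction of $M$ is $U$.

**Lemma 1 (Determinant bound).**
$$
\|U-F\|_{\mathrm F}^2=2n-2\operatorname{tr}\bigl[(DGD)^{1/2}D^{-1}\bigr]\le-\ln\det G .
$$

**Lemma 2 (Cascade).** Let $e_1,\dots,e_{L+1}$ be orthonormal, and define the unit vector
$$
v=\sum_{j=1}^L2^{-j/2}e_j+2^{-L/2}e_{L+1}.
$$
Suppose that $2^{-j}e_j$ is a column of $M$ for each $j\le L$, and that
$$
MM^\top\succeq S_0:=vv^\top+\sum_{j=1}^L4^{-j}e_je_j^\top .
$$
Then $\|U-F\|_{\mathrm F}^2\ge L/17$.

For $U=[v,e_1,\dots,e_L]$ and $D=\operatorname{diag}(1,2^{-1},\dots,2^{-L})$, Lemma 2 applies and $\|G-I\|_{\mathrm F}^2<2$. The logarithm in (1) is therefore necessary.

## B Proofs

### B.1 Proof of Proposition 1

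Take orthonormal vectors $e_i$ and $e_{k,i}$ for $i\le N$ and $k\le K$, and a small $\zeta>0$. Given $x_k\in\{0,1\}^N$, let column $i$ of $M_k$ be the normalization of $x_{k,i}e_i+\zeta e_{k,i}$. Then $M$ is tall, every shard has orthonormal columns, and $B=M$.

If the supports of the $x_k$ are pairwise disjoint, then $M^\top M=I$ and $B=F$. If they have a common element, then $\|B\|^2\ge1+(K-1)/(1+\zeta^2)$, and $\omega\ge\|B\|-1$. If all $x_{k,i}$ equal one, then $\Delta=2-\frac2n\operatorname{tr}(M^\top M)^{1/2}$, which tends to $2-2/\sqrt K$ as $\zeta\to0$.

The all-zero and all-one inputs prove the first claim. Distinguishing pairwise disjoint sets from sets with a common element takes $\Omega(N/K)$ bits (Gronemeier, 2009). Since $n=KN$, the second claim follows. ∎

### B.2 Proof of Theorem 1

**Lower bound in (1).** Put $F=\operatorname{Polar}(AD)$. The bound follows from
$$
A^\top A-I=A^\top(A-F)+(A-F)^\top F .
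$$

**Upper bound in (1).** Restrict to the range of $A$, so that $A$ is square and $F$ is orthogonal. Write $AD=PF$ with $P$ positive definite. Orthogonal changes of basis on the two sides make $P=\operatorname{diag}(p_a)$ and $D=\operatorname{diag}(d_i)$. Thus
$$
A_{ai}d_i=p_aF_{ai}. \tag{3}
$$
Fix $t>0$. For $X\in\{P,D\}$, set $C_X=t(t^2I+X^2)^{-1/2}$ and $S_X=X(t^2I+X^2)^{-1/2}$. Consider the square matrix
$$
T=\begin{pmatrix}C_P&-AS_D\\F^\top S_P&C_D\end{pmatrix}.
$$
Its two block columns are orthogonal because $AD=PF$. Hence
$$
T^\top T-I=0\oplus S_D(A^\top A-I)S_D .
$$
Since $T$ is square,
$$
\|TT^\top-I\|_{\mathrm F}=\|T^\top T-I\|_{\mathrm F}\le\|A^\top A-I\|_{\mathrm F}.
$$
Keeping the lower-right and off-diagonal blocks of $TT^\top-I$ gives
$$
\|S_P^2F-FS_D^2\|_{\mathrm F}^2+2\|C_PS_PF-AS_DC_D\|_{\mathrm F}^2\le\|A^\top A-I\|_{\mathrm F}^2. \tag{4}
$$

Fix an entry $(a,i)$, abbreviate $p=p_a$ and $d=d_i$, and put
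$$
w=\frac{p^2-d^2}{(t^2+p^2)(t^2+d^2)}.
$$
By (3), the two matrices on the left of (4) have entries $t^2wF_{ai}$ and $-tpwF_{ai}$. Also $(A-F)_{ai}=F_{ai}(p-d)/d$. This entry therefore contributes $r\,(A-F)_{ai}^2$ to (4), where
$$
r=\frac{t^2d^2}{(t^2+d^2)^2}\cdot\frac{(p+d)^2}{t^2+p^2}\cdot\frac{t^2+2p^2}{t^2+p^2}.
$$
Suppose $t\le d\le2t$. Put $x=d^2/t^2\in[1,4]$ and $\theta=t^2/(t^2+p^2)\in[0,1]$. Using $(p+d)^2\ge p^2+d^2$ and then concavity in $\theta$,
$$
r\ge\frac{x}{(1+x)^2}\bigl(1+\theta(x-1)\bigr)(2-\theta)\ge\frac{x\min(x,2)}{(1+x)^2}\ge\frac14 .
$$
So the columns with $d_i\in[t,2t]$ contribute at most $4\|A^\top A-I\|_{\mathrm F}^2$ to $\|A-F\|_{\mathrm F}^2$. The values $t=2^{-1},\dots,2^{-L-1}$ cover all columns, which proves (1).

**Tall inputs.** Apply (1) with $A=B$ and $D=\bigoplus_k(M_k^\top M_k)^{1/2}$. We have $\|B\|\le\sqrt K$, and $(1+\sqrt K)^2\le3K$ for $K\ge2$.

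**Wide inputs.** Now let $P=(\frac1K\sum_kH_k^2)^{1/2}$, so that $I/\kappa\preceq P\preceq I$. The $k$th block of $F$ is $K^{-1/2}P^{-1}H_kB_k$, and $B_kB_k^\top=I$. Hence
$$
m\Delta=\frac1K\sum_k\|P^{-1}(P-H_k)\|_{\mathrm F}^2=2\operatorname{tr}(I-P^{-1}\bar H). \tag{5}
$$
Let $E=\frac1K\sum_k\|P-H_k\|_{\mathrm F}^2$. Then $E\le m\Delta\le\kappa^2E$. The mean minimizes squared distance, so $E\ge mV$. Since $P^2\succeq\bar H^2$, operator monotonicity of the square root gives $P\succeq\bar H$. Therefore
$$
E=2\operatorname{tr}(P^2-P\bar H)\le2\operatorname{tr}(P^2-\bar H^2)=2mV .\qquad∎
$$

### B.3 Proof of Corollary 1

For fixed matrices $H$ and $H'$,
$$
\mathbb E(g^\top Hh)(g^\top H'h)=\langle H,H'\rangle,\qquad \mathbb E(g^\top Hh)^4=3\,\mathbb E\|Hh\|^4\le9\|H\|_{\mathrm F}^4 .
$$
The first identity gives both means. The second, with Minkowski's inequality, gives $\mathbb EY_{\rm wide}^2\le9V^2$. In the tall case it gives
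$$
\mathbb E\Bigl(\sum_kx_k\Bigr)^4\le9n^2(1+Z)^2,\qquad\mathbb E\Bigl(\sum_kx_k^2\Bigr)^2\le9n^2 .
$$
Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, the bound on $\mathbb EY_{\rm tall}^2$ follows.

Now apply Chebyshev's inequality. If $Z>2\tau$, a blockwise step has probability at most $72(1+1/Z)^2/s\le72/(s\tau^2)$. If $Z<\tau/2$, a full step has probability at most $72(5/4)^2/(s\tau^2)$. Both are at most $\delta$, and (2) completes the proof. ∎

### B.4 Proof of Theorem 2

**Construction.** Let $U$ be either template, and let $U_k$ collect the columns of rank $k$. Put $G=U^\top U$ and $m=\lambda N$, with $\lambda\ge n_0$. Take independent standard Gaussian matrices $\Xi,\Xi_1,\dots,\Xi_K$ with $m$ rows. For $\rho\in(0,1)$, define
$$
X_k=\Xi(U_k\otimes I_N),\qquad Y_k=\rho X_k+\sqrt{1-\rho^2}\,\Xi_k,\qquad W_k=\operatorname{Polar}(Y_k)R_k .
$$
The $R_k$ are independent Haar elements of $\mathcal O_k=\prod_\alpha O(n_\alpha N)$, where the product runs over the cells of rank $k$. Each $X_k$ is a standard Gaussian matrix.

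The rows of $Y=[Y_1,\dots,Y_K]$ are independent, with nonsingular covariance $(\rho^2G+(1-\rho^2)I)\otimes I_N$. So $W$ has full column rank almost surely.

With probability $1-o(1)$, the singular values of an $m\times n_0N$ standard Gaussian matrix lie within $2\sqrt{n_0N}$ of $\sqrt m$ (Davidson and Szarek, 2001). Taking $\rho$ near one and $\lambda$ large thus makes $\|Y^\top Y/m-G\otimes I_N\|$ smaller than any prescribed constant, with probability $1-o(1)$. The diagonal blocks $Y_k^\top Y_k/m$ are then close to $I$. Since $\operatorname{Polar}(Y_k)=Y_k(Y_k^\top Y_k)^{-1/2}$, claim 1 follows. Fix $\rho$ and $\lambda$ that work for both templates.

**Reduction to products.** Fix the protocol's coins. There are at most $2^{b+1}$ transcripts, and the indicator of each is a product $\prod_kh_k(W_k)$ with $h_k\in\{0,1\}$. Averaging over $R_k$ and $\Xi_k$ expresses its probability as
$$
\mathbb E\prod_kf_k(X_k),\qquad f_k=T_\rho g_k,\qquad g_k(Y_k)=\mathbb E_{R_k}h_k(\operatorname{Polar}(Y_k)R_k),
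$$
where $T_\rho$ is the Gaussian noise operator. The functions $f_k$ take values in $[0,1]$, are invariant under right multiplication by $\mathcal O_k$, and are the same for both templates. It suffices to show that this expectation differs by $o(1)$ between the templates, uniformly in the $h_k$.

**Truncation.** Let $p_k$ be the Hermite expansion of $f_k$ up to degree $r_k$. Then $\|f_k-p_k\|_{L^2}\le\rho^{r_k}$. Gaussian hypercontractivity (Janson, 1997) gives $\|p_k\|_{L^{2K}}\le(2K)^{r_k/2}$. Replacing the factors one at a time and using Hölder's inequality,
$$
\Bigl|\mathbb E\prod_kf_k-\mathbb E\prod_kp_k\Bigr|\le\sum_k\rho^{r_k}(2K)^{(r_1+\dots+r_{k-1})/2}.
$$
Choosing $r_1,r_2,\dots$ in turn makes this arbitrarily small, independently of $N$. It remains to compare products of homogeneous Hermite components of fixed degrees $q_1,\dots,q_K$.

**Invariant tensors.** Write the degree-$q_k$ component of $f_k$ as the Wick polynomial $\langle\theta_k,{:}X_k^{\otimes q_k}{:}\rangle$. The symmetric tensor $\theta_k$ has Euclidean norm at most one. It is unique, and hence $\mathcal O_k$-invariant. Each of its $q_k$ slots has a row index and a column index.

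The invariant tensors of an orthogonal group are spanned by pairings (Goodman and Wallach, 2009, Chapter 5). Applying this to each cell gives
$$
\theta_k=\sum_\pi\theta_{k,\pi}\otimes\xi_\pi .
$$
Here $\pi$ ranges over perfect matchings of the slots, with each pair labelled by a cell of rank $k$. The tensor $\theta_{k,\pi}\in(\mathbb R^m)^{\otimes q_k}$ carries the row indices. The unit tensor $\xi_\pi$ carries the column indices, and places $I_{n_\alpha N}/\sqrt{n_\alpha N}$ on each pair labelled $\alpha$.

Distinct tensors $\xi_\pi$ have inner product in $[0,1/N]$, and their number does not depend on $N$. For large $N$, their Gram matrix is therefore at least $I/4$. Every $\theta_{k,\pi}$ then has Euclidean norm at most $2$.

**Diagrams.** By Wick's formula (Janson, 1997), the expected product of the components is a sum over perfect matchings $\sigma$ of all slots, with no pair inside one rank. A pair joining ranks $k$ and $l$ is contracted with the covariance $I_m\otimes(U_k^\top U_l\otimes I_N)$. For fixed $\sigma,\pi_1,\dots,\pi_K$, the term factors into a row contraction and a column contraction.

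The row contraction does not depend on the template. No tensor is contracted with itself, so repeated Cauchy–Schwarz bounds its absolute value by $2^K$.

The column contraction is a product over the cycles formed by $\sigma$ and the $\pi_k$. Each cycle passes through $j\ge2$ labelled pairs, say with labels $\alpha_1,\dots,\alpha_j$. Writing $G_{\alpha\beta}=U_\alpha^\top U_\beta$, its value is
$$
N^{1-j/2}\,\frac{\operatorname{tr}(G_{\alpha_1\alpha_2}\cdots G_{\alpha_j\alpha_1})}{\sqrt{n_{\alpha_1}\cdots n_{\alpha_j}}}.
$$
For $j=2$, the trace is $\|G_{\alpha_1\alpha_2}\|_{\mathrm F}^2$, which agrees for matched templates. Any term containing a longer cycle is $O(N^{-1/2})$. The number of terms does not depend on $N$, which proves claim 2. ∎

### B.5 Proof of Lemma 1

We have $F^\top U=(DGD)^{1/2}D^{-1}$, which gives the identity. This matrix is a product of two positive definite matrices, so its eigenvalues are positive. Their product is $\sqrt{\det G}$. Applying $x\ge1+\ln x$ to each eigenvalue gives the inequality. ∎

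### B.6 Proof of Lemma 2

Put $d_j=2^{-j}$ for $j\le L$, $d_{L+1}=0$, and $v_i=\langle v,e_i\rangle$. For $j\le L$, let $u_j$ be the column of $F$ corresponding to the column $d_je_j$ of $M$. The integral formula for the inverse square root and monotonicity of the inverse give
$$
\langle e_j,u_j\rangle=\frac{2d_j}\pi\int_0^\infty e_j^\top(MM^\top+t^2I)^{-1}e_j\,dt\le\frac{2d_j}\pi\int_0^\infty e_j^\top(S_0+t^2I)^{-1}e_j\,dt .
$$
By the Sherman–Morrison formula, the last integrand is
$$
\frac1{d_j^2+t^2}-\frac{v_j^2}{(d_j^2+t^2)^2\,\Phi(t)},\qquad\Phi(t)=1+\sum_{i=1}^{L+1}\frac{v_i^2}{d_i^2+t^2}.
$$
Since $\sum_{i>j}v_i^2=2^{-j}$, for $t\ge d_j$ we have
$$
\Phi(t)\le1+\sum_{i\le j}2^i+4^j\cdot2^{-j}\le3\cdot2^j .
$$
Therefore
$$
1-\langle e_j,u_j\rangle\ge\frac2{3\pi}\int_1^\infty\frac{dx}{(1+x^2)^2}=\frac1{12}-\frac1{6\pi}>\frac1{34}.
$$
Both vectors are unit vectors, so $\|e_j-u_j\|^2>1/17$. Summing over $j$ proves the lemma. ∎

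### B.7 Proof of Theorem 3

**Upper bounds.** Let $L=\lfloor\log_2\kappa\rfloor\ge1$. In the tall case, (2) shows that $\Delta\le\varepsilon$ implies $Z\le3K\varepsilon$, while $\Delta\ge C\varepsilon$ implies $Z\ge C\varepsilon/(4(L+1))$. These ranges are separated when $C>24KL$. In the wide case, the corresponding ranges of $V$ are separated when $C>2\kappa^2$.

Since $Z\le K-1$ and $V\le1$, Corollary 1 resolves the separation with a dimension-independent number of probes. Each $x_k/\sqrt n$ (tall) or $x_k/\sqrt m$ (wide) has second moment at most one, and $Y$ is a fixed quadratic form in these numbers. Clipping and rounding them to a dimension-independent number of bits thus changes the estimate arbitrarily little, with probability arbitrarily close to one.

**Tall lower bound.** Split the ranks into sets $\mathcal I$ and $\mathcal J$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Each $k\in\mathcal I$ owns one cell, of weight $1$. Each $l\in\mathcal J$ owns cells $(l,j)$ of weight $2^{-j}$, for $1\le j\le L$. Let $D$ be the diagonal matrix of column weights. We use two kinds of pieces, with every piece placed in its own orthogonal subspace.

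- A *cascade* for $(k,l)\in\mathcal I\times\mathcal J$ puts the vector $v$ of Lemma 2 in cell $k$, and puts $e_j$ in cell $(l,j)$ for each $j\le L$.
- A *$j$-cluster* on a set of ranks gives each of them one unit column, placed in cell $k$ or $(l,j)$. All pairwise inner products in the cluster equal $2^{-j/2}$.

Template $U^1$ contains one cascade for every pair in $\mathcal I\times\mathcal J$. For every $j$, it also contains a $j$-cluster on $\mathcal I$ and a $j$-cluster on $\mathcal J$.

Template $U^0$ contains, for every $j$, one $j$-cluster on all $K$ ranks. We add columns orthogonal to all others until its cells have the same sizes as those of $U^1$.

In both templates, the nonzero squared overlaps between distinct cells are as follows.

| Cells | Squared overlap |
|---|---|
| $k$ and $k'$ | $\sum_{j\le L}2^{-j}$ |
| $k$ and $(l,j)$ | $2^{-j}$ |
| $(l,j)$ and $(l',j)$ | $2^{-j}$ |

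So the templates are matched. Both have full column rank. Let $\Delta^i$ be the discrepancy of $U^iD$. The quantity $n_0\Delta^i$ is additive over pieces, so Lemmas 2 and 1 give
$$
n_0\Delta^1\ge\Bigl\lfloor\frac{K^2}4\Bigr\rfloor\frac L{17}\ge\frac{2K^2L}{153},\qquad n_0\Delta^0\le-K\sum_{j\ge1}\ln(1-2^{-j/2})\le9K .
$$
Hence $\Delta^1\ge(KL/700)\,\Delta^0$. Given $1<C<KL/700$, choose $\varepsilon>\Delta^0$ with $C\varepsilon<\Delta^1$.

Apply Theorem 2 and use the tall inputs $W^i(D\otimes I_N)$. The matrix $R$ commutes with $D\otimes I_N$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Chapter X). By the identity in Lemma 1, the discrepancy of input $i$ is therefore within $2\kappa\sqrt\eta$ of $\Delta^i$, with probability $1-o(1)$.

For small $\eta$, a protocol achieving ratio $C$ at threshold $\varepsilon$ would distinguish $W^0$ from $W^1$ with advantage $1/3-o(1)$. This contradicts Theorem 2.

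**Wide lower bound.** Let $q=\lfloor\kappa^2/16\rfloor\ge\kappa^2/17$. Use two owners, each with one cell of size $q$, and take
$$
(U_1^0)^\top U_2^0=\operatorname{diag}(0,1,\dots,1),\qquad(U_1^1)^\top U_2^1=\sqrt{1-1/q}\;I_q .
$$
Both squared overlaps equal $q-1$, so Theorem 2 applies. Owner $k\in\{1,2\}$ simulates $K/2$ ranks, each holding the square shard
$$
H_k=\kappa^{-1}\bigl(I+(\kappa-1)W_kW_k^\top\bigr).
$$

Let $\phi_1,\dots,\phi_{qN}$ be the principal angles between the ranges of $W_1$ and $W_2$. The space splits into $qN$ invariant planes and a complement on which $H_1=H_2$. In a plane with angle $\phi$, the two ranges are spanned by $(\cos\frac\phi2,\pm\sin\frac\phi2)$. Both $P$ and $\bar H$ are diagonal in this basis. Equation (5) gives $m\Delta=2\sum_iw(\phi_i)$, where
$$
w(\phi)=\psi(\sin^2\tfrac\phi2)+\psi(\cos^2\tfrac\phi2),\qquad\psi(x)=1-\frac{1+(\kappa-1)x}{\sqrt{1+(\kappa^2-1)x}}\ge0 .
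$$

For template $0$, we have $w(0)=0$, so the sum of $w$ over its angles is $w(\pi/2)\le2-\sqrt2<0.6$.

For template $1$, each of the $q$ angles has $x=\sin^2(\phi/2)\le1/2$ and $4x(1-x)=1/q$. Thus $4/\kappa^2\le x\le8.5/\kappa^2$. For $\kappa\ge32$, the fraction in $\psi(x)$ has numerator at most $4/3$ and denominator at least $2$. The sum of $w$ is therefore at least $q/3$.

By claim 1 of Theorem 2, with probability $1-o(1)$ the cosines of the lifted angles are within $\eta$ of the template cosines, each repeated $N$ times. Since $w$ is uniformly continuous in $\cos\phi$, a small $\eta$ gives $\lambda\Delta/2\le0.6$ for $W^0$ and $\lambda\Delta/2\ge0.3q$ for $W^1$. Claim 2 then rules out the ratio $q/2\ge\kappa^2/34$ at threshold $\varepsilon=1.2/\lambda$. ∎

### B.8 Proof of Theorem 4

**The hard problem.** We use Lemma 1.3 of Arunachalam et al. (2023), which provides a constant $c>0$ with the following property. Let $\mathcal S,\mathcal T\subseteq SU(N)^2$ have Haar measures $\alpha,\beta\ge e^{-c\sqrt N}$. For independent Haar matrices $Q_1,Q_2,Q_3$ and $Q_4=(Q_1Q_2Q_3)^{-1}$,
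$$
\Pr[(Q_1,Q_3)\in\mathcal S,\ (Q_2,Q_4)\in\mathcal T]\in[0.9\,\alpha\beta,\ 1.1\,\alpha\beta].
$$
Since $N$ is even, $-I\in SU(N)$, and the same estimate holds when $Q_1Q_2Q_3Q_4=-I$. In both cases each pair is Haar distributed.

Give $(Q_1,Q_3)$ to rank 1 and $(Q_2,Q_4)$ to rank 2. Summing over rectangles shows that the two transcript distributions of a $b$-bit protocol have total variation distance at most $0.1+2^be^{-c\sqrt N}$. Finding the sign in $Q_1Q_2Q_3Q_4=\pm I$ therefore takes $\Omega(\sqrt N)$ bits.

**Reduction.** Regard each $Q_i$ as a real orthogonal matrix of size $2N$. Take orthonormal vectors $y_1,\dots,y_4,e_1,\dots,e_{L+1}$, and define $v$ as in Lemma 2. Rank 1 holds the column blocks
$$
a_1=\frac{y_1\otimes Q_1+(y_2+v)\otimes I}{\sqrt3},\qquad a_3=\frac{y_3\otimes Q_3+y_4\otimes I}{\sqrt2}.
$$
Rank 2 holds
$$
a_2=\frac{y_2\otimes Q_2+y_3\otimes I}{\sqrt2},\qquad a_4=\frac{y_4\otimes Q_4+y_1\otimes I}{\sqrt2},\qquad e_j\otimes I\quad(j\le L).
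$$
Give each $a_i$ weight $3$, and give $e_j\otimes I$ weight $2^{-j}$. Each rank's unweighted columns are orthonormal, so the input has $\kappa=3\cdot2^L$ after rescaling.

Multiply $a_2,a_3,a_4$ on the right by $Q_2^{-1}$, $(Q_2Q_3)^{-1}$ and $(Q_2Q_3Q_4)^{-1}$, respectively. Multiply the row blocks $y_1,y_3,y_4$ on the left by $Q_1^{-1}$, $Q_2$ and $Q_2Q_3$. These operations preserve $\Delta$. They leave $2N$ orthogonal copies of the template with columns $e_1,\dots,e_L$ and
$$
a_1=\frac{y_1+y_2+v}{\sqrt3},\quad a_2=\frac{y_2+y_3}{\sqrt2},\quad a_3=\frac{y_3+y_4}{\sqrt2},\quad a_4=\frac{y_4\pm y_1}{\sqrt2},
$$
where the sign is that of $Q_1Q_2Q_3Q_4$.

For the minus sign, the minor obtained by deleting row $e_{L+1}$ has absolute value $1/\sqrt6$. By the Cauchy–Binet formula, $\det G\ge1/6$. Lemma 1 gives $\Delta\le\ln6/(L+4)<2/L$.

For the plus sign,
$$
v=\sqrt3\,a_1+\sqrt2\,(a_3-a_2-a_4).
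$$
The column span contains the independent vectors $v,a_2,a_3,a_4,e_1,\dots,e_L$, so the input is tall. Cauchy–Schwarz gives $vv^\top\preceq9\sum_ia_ia_i^\top$, so $MM^\top\succeq S_0$. Lemma 2 gives $\Delta\ge L/(17(L+4))\ge1/34$.

A protocol that separates the two ranges of $\Delta$ therefore finds the sign, and must use $\Omega(\sqrt N)=\Omega(\sqrt{n/L})$ bits. ∎
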